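# Posterior coverage in linear models under shrinkage priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether credible intervals computed under shrinkage priors cover the true regression coefficients. Suppose that the prior is any mixture of centred normals on coefficients that are zero, and is flat on the rest. We prove that every equal-tailed $1-\alpha$ credible interval then has frequentist coverage at least $(2/\pi)\arcsin(1-\alpha)$, for every design, sample size and dimension. The bound carries over asymptotically to Student's $t$, generalized double Pareto and horseshoe-like priors, which do not know the support, provided that the nonzero coefficients are not too small. For well-conditioned designs with $p\le n$ predictors, the marginal posteriors match those of an oracle that knows the support if and only if the prior scale is $o(n^{-1/2})$, a condition free of $p$. We also obtain the oracle limit under a half-Cauchy hyperprior and, with a deterministic scale, for $p\gg n$.

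## 1. Introduction

Let $y=X\beta^0+\varepsilon$, where $X$ is a fixed $n\times p$ matrix and $\varepsilon\sim N(0,\sigma^2I_n)$. The variance is known and we set $\sigma=1$. Write $\mathcal A$ for the support of $\beta^0$, $q$ for its size and $\mathcal N$ for its complement. All of these may change with $n$.

An analysis under a shrinkage prior usually ends with a credible interval for each coefficient of interest. Armagan et al. (2013) were motivated by such inferences. They proved $\ell_2$ consistency for the Laplace, Student's $t$, generalized double Pareto and horseshoe-like priors when $p=o(n)$, observed that the normal approximations of Ghosal (1999) and Bontemps (2011) need a flatness that these priors lack, and asked for theory that could rule priors out. Consistency in $\ell_2$ does not by itself say whether an interval covers. With correlated predictors, the noise fitted at many zero coefficients can accumulate in a single contrast.

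The closest later results restrict the design or shrink very strongly. Van der Pas et al. (2017) study horseshoe intervals for normal means, and the risk calculations of Wakayama (2026) and Han (2026) use orthogonal or nearly orthogonal designs. For general designs, Castillo et al. (2015) treat point mass mixtures. Song & Liang (2023) approximate the whole posterior under continuous priors, with unknown variance, in a regime of consistent selection. For the horseshoe, Theorem 3.1 of their preprint requires a scale of order $o\{p^{-3}(nq\log p)^{-1/2}\}$. Yang (2019) and Chen et al. (2025) obtain valid intervals by redesigning the prior or correcting the posterior, and Lee et al. (2025) study coverage averaged over random coefficients. The idea that a prior centred at the null is conservative goes back at least to Casella & Berger (1987), in one dimension; see also Gelman & Tuerlinckx (2000).

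Our main result is a coverage bound that holds in finite samples and involves neither the design nor the prior. We use it to show that, under heavy-tailed priors, consistency on the support implies coverage. The same method gives asymptotically exact coverage at the scales used in practice, without requiring consistent selection.

## 2. Sufficient Conditions for Posterior Coverage

The asymptotic results draw on the following assumptions, in which $g$, $c_0>0$ and $0<\Lambda_{\min}\le\Lambda_{\max}<\infty$ are fixed. Put $\eta=\sum_{j\in\mathcal A}\{n(\beta_j^0)^2\}^{-1}$.

- **(A1)** Given a scale $\tau$, the $\beta_j$ are independent with density $g_\tau=g(\cdot/\tau)/\tau$. Here $g$ is a normal scale mixture, and $\kappa(x)=-xg'(x)/g(x)$ is nondecreasing and bounded on $(0,\infty)$.
- **(A2)** We have $p\le n$, and the singular values of $X/\sqrt n$ lie in $[\Lambda_{\min},\Lambda_{\max}]$.
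- **(A3)** We have $\eta\to0$ and $\min_{j\in\mathcal A}n(\beta_j^0)^2/\log n\to\infty$.
- **(A4)** We have $p\ge n$. The $n$ singular values of $X/\sqrt p$ lie in $[\Lambda_{\min},\Lambda_{\max}]$, as do those of any matrix formed from at most $c_0n/\log p$ columns of $X/\sqrt n$.

Our first theorem needs none of these. In the spirit of Kanter (1977), call a prior *unimodal about* $\beta^0$ if it gives $\delta=\beta-\beta^0$ the measure $\nu=\int\nu_\lambda\,H(d\lambda)$, where each $\nu_\lambda$ has an even log-concave density on a linear subspace. The prior may be improper, provided that the posterior is proper for every $y$.

The main example is flat on a set of coefficients containing $\mathcal A$, with linearly independent columns, and is any mixture of centred normals on the rest. This allows the horseshoe, the Bayesian lasso and the usual spike-and-slab priors, with arbitrary hyperpriors. When $\beta^0=0$, no flat part is needed.

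**Lemma 1.** *Let the prior be unimodal about $\beta^0$, let $\phi$ be the density of $\varepsilon$, and put*
$$Z(\varepsilon)=\int\exp(\varepsilon^TX\delta-\|X\delta\|^2/2)\,\nu(d\delta),\qquad f_\lambda(\varepsilon)=\int\phi(\varepsilon-X\delta)\,\nu_\lambda(d\delta).$$
*Then $Z$ is even and log-convex, $f_\lambda$ is even and log-concave, and $\phi=\int (f_\lambda/Z)\,H(d\lambda)$.*

Below, $\mathrm{pr}$ and $E$ refer to the true law of $y$, and conditioning on $y$ refers to the posterior $\Pi(\cdot\mid y)$. Let $C_\alpha(a)$ be the closed interval between the $\alpha/2$ and $1-\alpha/2$ posterior quantiles of $a^T\beta$.

**Theorem 1.** *Let $n$, $p$ and $X$ be arbitrary, and let the prior be unimodal about $\beta^0$. Let $\xi$ be any odd measurable real function of $\beta-\beta^0$.*

1. *For $0<\alpha<1$, both $\Pi(\xi\le0\mid y)$ and $\Pi(\xi\ge0\mid y)$ exceed $\alpha/2$ with probability at least $(2/\pi)\arcsin(1-\alpha)$. In particular, for every $a\in\mathbb R^p$,*
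$$\mathrm{pr}\{a^T\beta^0\in C_\alpha(a)\}\ \ge\ \frac2\pi\arcsin(1-\alpha).\tag{1}$$
2. $E\{1/E(e^{\xi}\mid y)\}\le1$.
3. $E[\{E(\xi\mid y)\}^2]\le E\{\mathrm{var}(\xi\mid y)\}$ *whenever the right side is finite.*

Thus a 95% interval covers at least 79.7% of the time, and a 99.7% interval at least 95% of the time, however many predictors there are and however collinear they may be. By part 3, the mean squared error matrix of the posterior mean is dominated by the expected posterior covariance matrix.

Part 2 gives an interval that attains its nominal level. For any fixed $z>0$, Markov's inequality shows that
$$\big[-z^{-1}\log\{2E(e^{-za^T\beta}\mid y)/\alpha\},\ \ z^{-1}\log\{2E(e^{za^T\beta}\mid y)/\alpha\}\big]$$
has both posterior probability and frequentist coverage at least $1-\alpha$.

We now turn to priors that do not know $\mathcal A$. Say that the *arcsine bound* holds if, for every $\alpha$,
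$$\liminf_{n\to\infty}\ \inf_a\ \mathrm{pr}\{a^T\beta^0\in C_\alpha(a)\}\ge(2/\pi)\arcsin(1-\alpha).$$

**Theorem 2.** *Assume (A1), with any designs and any hyperpriors on $\tau$. The arcsine bound holds if, for every $\epsilon>0$,*
$$E\,\Pi\Big(\sum_{j\in\mathcal A}|\beta_j/\beta_j^0-1|>\epsilon\ \Big|\ y\Big)\to0 .$$

The hypothesis says nothing about the zero coefficients. Any $\ell_2$ contraction theorem with a rate $\epsilon_n$ satisfying $n\eta\epsilon_n^2\to0$ therefore yields a coverage theorem.

For exact coverage, let $\hat\beta_{\mathcal A}$ be the least squares estimator on the true support, and let $d_{TV}$ denote total variation distance. The posterior has the *oracle property* if
$$\sup_{a\in\mathbb R^q\setminus\{0\}}E\,d_{TV}\big[\Pi(a^T\beta_{\mathcal A}\in\cdot\mid y),\ N\{a^T\hat\beta_{\mathcal A},\,a^T(X_{\mathcal A}^TX_{\mathcal A})^{-1}a\}\big]\to0,\tag{2}$$
$$\sup_{\|v\|=1}E\,\Pi(\sqrt n\,|v^T\beta_{\mathcal N}|>\epsilon\mid y)\to0\quad\text{for every }\epsilon>0.\tag{3}$$
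Under (2), intervals for contrasts of the nonzero coefficients have limiting coverage $1-\alpha$ and the oracle's length. In what follows $K$ is any fixed positive constant.

### 2.1. Student's $t$, Generalized Double Pareto and Horseshoe-like Priors

These families satisfy (A1) for all values of their shape parameters, as we check in Section 4. A finite variance is not needed, so the Cauchy prior and the horseshoe of Carvalho et al. (2010) are included.

**Theorem 3.** *Assume (A1)–(A3), with deterministic $\tau\ge n^{-K}$. Then the arcsine bound holds. If $q<p$, the oracle property holds if and only if $\sqrt n\,\tau\to0$. If the operator norm of $X_{\mathcal A}^TX_{\mathcal N}/n$ is bounded away from zero, then (2) alone implies $\sqrt n\,\tau\to0$.*

When the nonzero coefficients are bounded away from zero, (A3) holds as soon as $q=o(n)$. The scales of Armagan et al. (2013) give the oracle property whenever their exponent $\rho$ is at least one.

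### 2.2. A Hyperprior on the Scale

**Theorem 4.** *Assume (A1)–(A3). Let $\tau=b_n\tau_0$, where $b_n\ge n^{-K}$ and $\tau_0$ has a fixed, bounded, nonincreasing density on $(0,\infty)$. Then the arcsine bound holds. If $p\to\infty$ and $q/p\to0$, the oracle property holds.*

This includes the default horseshoe, in which $\tau$ is standard half-Cauchy.

### 2.3. More Predictors than Observations

Let $m=p\int\min(nx^2,1)g_\tau(x)\,dx$, which measures how many coefficients the prior leaves unshrunk, and let $R=(m+q\log p)\log p$.

**Theorem 5.** *Assume (A1) and (A4), with $q\ge1$, deterministic $\tau\ge p^{-K}$ and $\max_j|\beta_j^0|\le p^K$. Suppose that $R=o(n)$ and $R=o\{n\min_{j\in\mathcal A}(\beta_j^0)^2\}$. If either $n\eta=O(m)$ or $\eta R\to0$, the oracle property holds.*

Assumption (A4) holds with probability tending to one when $p\ge2n$ and the rows of $X$ are independent $N(0,\Sigma)$ vectors, with the eigenvalues of $\Sigma$ bounded away from zero and infinity.

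For the horseshoe, $m\asymp p\sqrt n\,\tau$ when $\sqrt n\,\tau\le1$. Take $\tau\asymp q/(p\sqrt n)$, the calibration of Piironen & Vehtari (2017), and signals bounded away from zero. The conditions involving $R$ and $\eta$ then reduce to $q(\log p)^2=o(n)$. The conclusion persists for all larger $\tau=o\{\sqrt n/(p\log p)\}$.

### 2.4. Laplace Prior

Here $\kappa$ is unbounded, and the familiar bias of this prior makes the conclusion of Theorem 2 fail.

**Proposition 1.** *Let $X^TX=nI_p$ and $\beta_1^0=1$. Under independent Laplace priors with scale $o(n^{-1/2})$, the coverage of every equal-tailed interval of fixed level for $\beta_1$ tends to zero.*

With $\rho=1$, bounded $q$ and $p=o\{n/(\log n)^2\}$, Armagan et al. (2013) obtain consistency for all four of their families. Coverage rules out the Laplace prior at that scale and retains the other three.

## 3. Final Remarks

The arcsine law is extremal for the one-dimensional problem to which we reduce Theorem 1. We do not know whether (1) is sharp for actual posteriors, and we have no example in the setting of that theorem with coverage below $1-\alpha$. Symmetry alone is not enough. With one observation, $X=1$, $\beta^0=0$ and equal prior mass at $\pm M$, coverage tends to zero as $M\to\infty$.

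Theorems 2–5 need the nonzero coefficients to stand out from the noise. Some such condition is unavoidable, since horseshoe intervals miss signals of intermediate size even for normal means (van der Pas et al., 2017). Our proofs also use the known variance, and the conditions of Theorem 5 are only shown to be sufficient.

## 4. Technical Details

We use the following published results.

- **Prékopa (1973).** Marginals of log-concave functions are log-concave. If nonnegative measurable functions satisfy $f_0\{(x+x')/2\}^2\ge f_1(x)f_2(x')$ for all $x,x'$, then $(\int f_0)^2\ge\int f_1\int f_2$. The latter is the Prékopa–Leindler inequality.
- **Anderson (1955).** If $\psi\ge0$ is even and log-concave and $\zeta\sim N(0,\Sigma)$, then $E\psi(\zeta+x)\le E\psi(\zeta)$, and $E\psi(\zeta)$ is nonincreasing in $\Sigma$.
- **Brascamp & Lieb (1976).** If $\zeta$ has density $e^{-V}$ with $V$ smooth and $\nabla^2V$ positive definite, then $\mathrm{var}(v^T\zeta)\le E[v^T\{\nabla^2V(\zeta)\}^{-1}v]$.
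- **Harris (1960).** A nondecreasing and a nonincreasing function of independent variables have nonpositive covariance.
- **Localization** (Lovász & Simonovits, 1993; Kannan et al., 1995). Let $F_1,F_2$ be lower semicontinuous and integrable on $\mathbb R^n$, with positive integrals. Then there are an affine map $x:[0,1]\to\mathbb R^n$ and an affine function $l\ge0$ such that $\int_0^1F_i\{x(s)\}l(s)^{n-1}ds>0$ for $i=1,2$.

Call $\zeta$ sub-Gaussian with proxy $\Sigma$ if $Ee^{x^T\zeta}\le e^{x^T\Sigma x/2}$ for all $x$. For $\zeta\sim N(0,\Sigma)$ we have $E\{e^{x^T\zeta}\psi(\zeta)\}=e^{x^T\Sigma x/2}E\psi(\zeta+\Sigma x)$. Hence, by Anderson's inequality, $N(0,\Sigma)$ reweighted by an even log-concave function has proxy $\Sigma$. If $\zeta$ has proxy $vI$, averaging over independent $x_j\sim N(0,2b_j)$ gives
$$E\exp\Big(\sum_jb_j\zeta_j^2\Big)\le\exp\Big(2v\sum_jb_j\Big),\qquad 0\le b_j\le1/(4v).\tag{4}$$

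**Proof of Lemma 1.** Evenness follows from that of $\nu_\lambda$, log-convexity from Hölder's inequality, and log-concavity from Prékopa's theorem. Finally, $\phi Z=\int f_\lambda\,H(d\lambda)$. It follows that, for almost every $\lambda$, the function $f_\lambda/Z$ is finite, continuous and integrable. ∎

**Proof of Theorem 1.** *Part 1.* Write $Z=Z_++Z_-$, where $Z_\pm$ has the factor $\{1\pm\mathrm{sign}(\xi)\}/2$ inserted in its integral. These functions are log-convex and satisfy $Z_+(-\varepsilon)=Z_-(\varepsilon)$, so both are positive and continuous. Thus $\ell=\log(Z_+/Z_-)$ is odd and continuous. For $L>0$ put
$$S_0=\{|\ell|\le L\},\quad S_1=\{\ell<-L\},\quad S_2=\{\ell>L\},\qquad c_L=\frac{\int_{-L}^L\mathrm{sech}(x/2)\,dx}{\int_L^\infty\mathrm{sech}(x/2)\,dx}.$$
Fix $\lambda$, and let $\mu$ be the finite measure with density $f_\lambda/Z$. We claim that
$$\mu(S_0)\ge c_L\min\{\mu(S_1),\mu(S_2)\}.\tag{5}$$

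Suppose not, and apply localization to $F_i=(c_L1_{S_i}-1_{S_0})f_\lambda/Z$. These are lower semicontinuous because $S_1,S_2$ are open and $S_0$ is closed. Identify the resulting segment with $[0,1]$. Then (5) also fails for the measure on $[0,1]$ with density
$$\varrho=\frac1{e^{a_+}+e^{a_-}},\qquad a_\pm=\log Z_\pm-\log f_\lambda-(n-1)\log l .$$
Both $a_+$ and $a_-$ are convex on $(0,1)$, and $a_+-a_-=\ell$.

Call $[s,s']\subset(0,1)$ a crossing if $|\ell|<L$ in its interior and $\ell$ takes the two values $\pm L$ at its ends. Crossings have disjoint interiors, and there are finitely many by uniform continuity. For a given crossing, replace $a_\pm$ by the affine functions $\bar a_\pm$ that agree with them at $s$ and $s'$. By convexity, this can only lower $\varrho$ on $[s,s']$ and raise it elsewhere.

In the affine coordinate $x=\bar a_+-\bar a_-$, the crossing is $[-L,L]$ and the new density is proportional to $e^{bx}\,\mathrm{sech}(x/2)$ for some real $b$. The integral of this function over $[-L,L]$ is at least its value at $b=0$. Its integral over the tail on which $bx\le0$ is at most its value at $b=0$. Therefore
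$$\varrho([s,s'])\ge c_L\min\{\varrho([0,s]),\varrho([s',1])\}.\tag{6}$$

For each crossing, select the side attaining this minimum. Any point of $S_1$ and any point of $S_2$ have a crossing between them, so one of the two lies in a selected side. Hence the selected sides cover all of $S_1$ or all of $S_2$. Summing (6) over crossings gives (5) for $\varrho$, a contradiction.

Since $\mu$ is even, $\mu(S_1)=\mu(S_2)$, and (5) gives $\mu(S_0)\ge\mu(\mathbb R^n)\,c_L/(c_L+2)$. Integrating over $\lambda$ by Lemma 1,
$$\mathrm{pr}(|\ell|\le L)\ge\frac1{2\pi}\int_{-L}^L\mathrm{sech}(x/2)\,dx=\frac2\pi\arcsin\{\tanh(L/2)\}.$$
The right side is continuous in $L$, so the bound also holds for $|\ell|<L$. Take $L=\log\{(2-\alpha)/\alpha\}$, for which $\tanh(L/2)=1-\alpha$. If $|\ell|<L$, then $\Pi(\pm\xi\ge0\mid y)\ge Z_\pm/Z>\alpha/2$. For $\xi=a^T(\beta-\beta^0)$, this implies $a^T\beta^0\in C_\alpha(a)$.

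*Part 2.* We use the Prékopa–Leindler inequality in the manner of Bobkov & Ledoux (2000). Let $Z_\xi=Z\,E(e^\xi\mid y)$, so that $Z_{-\xi}(\varepsilon)=Z_\xi(-\varepsilon)$. By the Cauchy–Schwarz inequality, $Z\{(\varepsilon+\varepsilon')/2\}^2\le Z_\xi(\varepsilon)Z_{-\xi}(\varepsilon')$. Since $f_\lambda$ is even and log-concave,
$$\int\frac{f_\lambda}{Z}\ge\Big(\int\frac{f_\lambda}{Z_\xi}\int\frac{f_\lambda}{Z_{-\xi}}\Big)^{1/2}=\int\frac{f_\lambda}{Z_\xi}.$$
Integrating over $\lambda$ gives $1\ge\int\phi Z/Z_\xi$, as required.

*Part 3.* For bounded $\xi$, apply part 2 to $z\xi$ and expand at $z=0$. The linear term vanishes because $E(\xi\mid y)$ is odd in $\varepsilon$. The quadratic term gives $2E[\{E(\xi\mid y)\}^2]\le E\{E(\xi^2\mid y)\}$, which is the claim. In general, clip $\xi$ to $[-M,M]$, which cannot increase its posterior variance, and use Fatou's lemma. ∎

**Verification of (A1).** All three families are normal scale mixtures. For Student's $t$ with $d_0$ degrees of freedom, $\kappa(x)=(d_0+1)x^2/(d_0+x^2)$. For the generalized double Pareto with shape $\alpha_0$, $\kappa(x)=(\alpha_0+1)x/(1+x)$.

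For a horseshoe-like prior, the logarithm of the local variance has density proportional to $e^{a_0s}(1+e^s)^{-a_0-b_0}$. This is log-concave, with logarithmic derivative at least $-b_0$. The logarithm of the modulus of a standard normal variable also has a log-concave density. By convolution, $e^sg(e^s)$ is log-concave, and its logarithmic derivative $1-\kappa(e^s)$ is at least $-2b_0$. ∎

**Proof of Theorem 2.** We first record a transfer principle. Suppose that the posterior is within expected total variation distance $o(1)$ of the posterior for a prior unimodal about $\beta^0$. Applying part 1 of Theorem 1 to the latter with $\alpha'>\alpha$, and letting $\alpha'\downarrow\alpha$, gives the arcsine bound.

Let $\Gamma$ be the hyperprior and $\bar\kappa=\sup\kappa$, and define
$$\Gamma^*(d\tau)\propto\Gamma(d\tau)\prod_{j\in\mathcal A}g_\tau(\beta_j^0),\qquad W=\prod_{j\in\mathcal A}W_j,\qquad W_j=\frac{g_\tau(\beta_j)}{g_\tau(\beta_j^0)}.$$
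The measure $\Gamma^*$ can be normalized because $g_\tau(b)\le1/(2|b|)$.

Choose $\epsilon_n\to0$ so slowly that $\mathcal K=\{\sum_{\mathcal A}|\beta_j/\beta_j^0-1|\le\epsilon_n\}$ has expected posterior probability tending to one. On $\mathcal K$ we have $|\log W|\le2\bar\kappa\epsilon_n$ for large $n$. Consider the prior under which $\beta_{\mathcal A}$ is uniform on $\mathcal K$, $\tau\sim\Gamma^*$, and $\beta_{\mathcal N}$ given $\tau$ is unchanged. It is unimodal about $\beta^0$. Its posterior is within $o(1)$ of the actual posterior conditioned on $\mathcal K$, uniformly in $y$. The transfer principle applies. ∎

**Notation for the remaining proofs.** Replace $X$ by $X/\sqrt n$, and put $\theta=\sqrt n\beta$, $t=\sqrt n\tau$, $u=\theta_{\mathcal A}-\theta^0_{\mathcal A}$ and $\Lambda=\Lambda_{\max}^2$. Write $\theta_j\mid\lambda_j\sim N(0,\lambda_j)$ with $\lambda_j\mid t\sim H_t$, and let $D=\mathrm{diag}(\lambda_j:j\in\mathcal N)$. Define
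$$w(t)=\int\min(\lambda,1)\,H_t(d\lambda),\qquad \underline H_t(d\lambda)\propto(1+\Lambda\lambda)^{-1/2}H_t(d\lambda).$$
The constants $c,C>0$ do not depend on $n$ and may change from line to line. Since $\kappa$ is nondecreasing, the family $g_t$ has monotone likelihood ratio in $|\theta|$.

**Lemma 2.** *Assume (A1).*

(a) *The function $w$ is nondecreasing, $w(t)\asymp\int\min(\theta^2,1)g_t(\theta)\,d\theta$, and $w(t)\le Ct^c$.*

(b) *For $t\le1$ and $T\ge4$, $H_t(\lambda>T)\le\epsilon(T)w(t)$, where $\epsilon(T)\to0$ as $T\to\infty$. For all $t$, $\int\min(\lambda,1)\,d\underline H_t\ge cw(t)$.*

(c) *Let $b\ne0$, $x=\theta/b-1$ and $G(\theta)=g_t(\theta)/g_t(b)$. Then $|\log G(\theta)+\kappa(|b|/t)x|\le Cx^2$ for $|x|\le1/2$, and $G(\theta)\le2^{\bar\kappa}$ for $|\theta|\ge|b|/2$. For some fixed $\gamma>1$, $g\in L^\gamma$ and*
$$\int_{|\theta|<|b|/2}G(\theta)^\gamma\,d\theta\le C|b|(1+|b|/t)^C.$$

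*Proof.* Integrability of $g$ gives points $x_0,x_1$ with $\kappa(x_0)<1<\kappa(x_1)$. Thus $g(x)\le Cx^{-\kappa(x_0)}$ near zero and $g(x)\le Cx^{-\kappa(x_1)}$ near infinity. In particular, $g$ has a finite moment of some positive order. Together with $E\min(\lambda z^2,1)\asymp\min(\lambda,1)$ for standard normal $z$, this proves (a).

For (b), let $P_t$ be the law with density $g_t$. We have $H_t(\lambda>T)\le CP_t(|\theta|>\sqrt T)$ and $w(t)\ge P_t(1\le|\theta|\le2)$. The ratio of these two probabilities is nondecreasing in $t$, and at $t=1$ it tends to zero as $T\to\infty$. This proves the first claim.

The second claim follows for $t\le1$ by restricting the integral to $\lambda\le T$, where $\epsilon(T)\le1/2$. For $t>1$, use $\min(\lambda,1)\asymp\lambda/(1+\Lambda\lambda)$. The $\underline H_t$-mean of the latter is the second moment of the density proportional to $e^{-\Lambda\theta^2/2}g_t(\theta)$, which is nondecreasing in $t$.

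For (c), note that $g(x/2)\le2^{\bar\kappa}g(x)$. Differentiating the normal mixture gives $x^2|g''(x)|\le Cg(x/2)$. Hence $x^2(\log g)''(x)$ is bounded, and the first two claims follow. Choose $\gamma>1$ with $\gamma\kappa(x_0)<1$. Integrating $\kappa(x)/x$ gives $G(sb)\le C(1+|b|/t)^{\bar\kappa}s^{-\kappa(x_0)}$ for $0<s<1$, which proves the rest. ∎

**The reference posterior.** Let $\Pi^*$ be the prior that is flat in $\theta_{\mathcal A}$, draws the scale from $\Gamma^*$, and leaves the law of $(\lambda,\theta_{\mathcal N})$ given $t$ unchanged. It is unimodal about $\theta^0$. Let $Q$ be the joint law of $y$ and one draw from $\Pi^*(\cdot\mid y)$. The actual posterior is $\Pi^*(\cdot\mid y)$ reweighted by $W$, so
$$E\,d_{TV}\{\Pi(\cdot\mid y),\Pi^*(\cdot\mid y)\}\le E_Q|W-1|.\tag{7}$$

Let $P$ project onto the range of $X_{\mathcal A}$, and put $\tilde X=(I-P)X_{\mathcal N}$ and $\tilde\varepsilon=(I-P)\varepsilon$. A superscript $+$ denotes the Moore–Penrose inverse. The reference posterior of $(t,\lambda,\theta_{\mathcal N})$ is that of a regression of $\tilde\varepsilon$ on $\tilde X$, and
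$$u\mid y,t,\lambda,\theta_{\mathcal N}\ \sim\ N\{X_{\mathcal A}^+(\varepsilon-X_{\mathcal N}\theta_{\mathcal N}),\ (X_{\mathcal A}^TX_{\mathcal A})^{-1}\}.\tag{8}$$
The conditional law of $a^T\theta_{\mathcal A}$ is therefore the oracle law shifted by $h^TX_{\mathcal N}\theta_{\mathcal N}$ standard deviations, for a deterministic unit vector $h$. Consequently, the oracle property follows from $E_Q|W-1|\to0$ together with
$$\sup_{\|v\|\le\|X\|}E_Q\min(|v^T\theta_{\mathcal N}|,1)\to0.\tag{9}$$

Put $s=p$ under (A2) and $s=\lfloor c_0n/\log p\rfloor$ under (A4). For a diagonal matrix $0\preceq\Delta\preceq I$, sorting its entries and splitting them into blocks of size $s$ gives
$$\|X_{\mathcal N}\Delta^{1/2}\|^2\le\Lambda(1+\mathrm{tr}\,\Delta/s).\tag{10}$$

The next lemma combines log-concave reweighting with association of the mixing variables, a combination used for Gaussian mixtures by Eskenazis et al. (2018).

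**Lemma 3.** *Assume (A1), and either (A2) or (A4) with $1\le q\le s$. Let $r=y-X\theta$.*

(a) *Under $Q$, given $(t,\lambda)$, the vectors $r$ and $\theta_{\mathcal N}$ are sub-Gaussian with proxies $I$ and $D$.*

(b) *Under $Q$, given $t$, the vector $\lambda$ is stochastically smaller than a vector of independent draws from $H_t$.*

(c) *If $pw(t)\le s$, then $E_Q\{(\tilde X^T\tilde X+D^{-1})^{-1}\mid y,t\}\succeq cw(t)I$ for every $y$.*

*Proof.* On the range of $I-P$, define the even convex function
$$F(e)=\log\int\exp(e^T\tilde X\theta_{\mathcal N}-\|\tilde X\theta_{\mathcal N}\|^2/2)\,\Pi^*(d\theta_{\mathcal N}).$$
For $\Pi^*$ we have $Z(\varepsilon)\propto\exp\{\|P\varepsilon\|^2/2+F(\tilde\varepsilon)\}$, and $Q$ has density $\phi(r)/Z(\varepsilon)$ with respect to $d\varepsilon\,d\Pi^*$. Change variables from $\varepsilon$ to $r$ and integrate out $u$. The law of $(r,t,\lambda,\theta_{\mathcal N})$ is the product of $N(0,I)$ and the prior, reweighted by $\exp[-F\{(I-P)r+\tilde X\theta_{\mathcal N}\}]$.

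This weight is even and log-concave in $(r,\theta_{\mathcal N})$, which gives (a). By Anderson's inequality, its mean given $\lambda$ is nonincreasing in each $\lambda_j$. Harris's inequality then gives (b).

For (c), condition on $y$, $t$ and all variables with index other than $j$. The density of $\lambda_j$ with respect to $H_t$ is proportional to
$$(1+d\lambda)^{-1/2}\exp\{z^2\lambda/(2+2d\lambda)\}$$
for some $z$, where $d=\|X_j\|^2\le\Lambda$. Its ratio to $(1+\Lambda\lambda)^{-1/2}$ is nondecreasing. Coupling one coordinate at a time, we can therefore arrange, given $(y,t)$, that $\lambda_j\ge\lambda_j'$ for independent $\lambda_j'\sim\underline H_t$. With $\Delta=\mathrm{diag}\{\min(\lambda_j',1)\}$, (10) yields
$$(\tilde X^T\tilde X+D^{-1})^{-1}\succeq(X_{\mathcal N}^TX_{\mathcal N}+\Delta^{-1})^{-1}\succeq\frac{\Delta}{1+\Lambda(1+\mathrm{tr}\,\Delta/s)}.$$
In the $j$th diagonal entry, bound $\mathrm{tr}\,\Delta$ by $1+\sum_{i\ne j}\Delta_{ii}$. This is independent of $\Delta_{jj}$ and has mean at most $1+pw(t)\le2s$. Jensen's inequality and Lemma 2(b) finish the proof. ∎

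We shall use part (c) as a curvature bound. Under $Q$, given $(t,\lambda)$, the pair $(\tilde\varepsilon,\theta_{\mathcal N})$ has density proportional to $e^{-V}$, where
$$V=F(\tilde\varepsilon)+\|\tilde\varepsilon-\tilde X\theta_{\mathcal N}\|^2/2+\theta_{\mathcal N}^TD^{-1}\theta_{\mathcal N}/2 .$$
Now $\nabla^2F=\tilde X\,\mathrm{cov}_Q(\theta_{\mathcal N}\mid y)\tilde X^T$, and $(\tilde X^T\tilde X+D^{-1})^{-1}$ is the covariance of $\theta_{\mathcal N}$ given $(y,t,\lambda)$. Put $\bar w=E_Q\{w(t)\mid y\}$. If $pw(t)\le s$ almost surely, which is automatic under (A2), the second derivative of $V$ in the direction $(e,a)$ is at least
$$c\bar w\|\tilde X^Te\|^2+\|e-\tilde Xa\|^2+a^TD^{-1}a.\tag{11}$$

**Proof of Theorems 3 and 4.**

*Step 1: very small scales can be discarded in Theorem 4.* Let $M_t(z,d)=\int e^{z\theta-d\theta^2/2}g_t(\theta)\,d\theta$. The ratio $M_t(z,d)/M_t(0,d)$ is a mean of $\cosh(z\theta)$, so it is nondecreasing in $t$. For $t\le t'$ and $0<d\le\Lambda$, it follows that
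$$M_t(z,d)\le M_{t'}(z,d)/M_{t'}(0,\Lambda),\qquad M_{t'}(0,\Lambda)\ge1-Cw(t').$$
Apply this to one coordinate at a time and use Lemma 2(a). For a large fixed $K_1>K$, the marginal likelihood at $t$ is at most twice that at $t'$ whenever $t\le t'\le n^{-K_1}$. The hyperprior density is asymptotically constant on this range, so $\Pi(t<n^{-K_1-1}\mid y)\le C/n$. We may thus truncate the hyperprior and assume $t\ge n^{-C}$ in both theorems.

*Step 2: $E_Q|W-1|\to0$.* Since $\theta-\theta^0=X^+\varepsilon-X^+r$, Lemma 3(a) and the Cauchy–Schwarz inequality show that $u$ has proxy $CI$ under $Q$. Put $x_j=u_j/\theta_j^0$, $\kappa_j=\kappa(|\theta_j^0|/t)$ and $\omega_j=W_j1(|\theta_j|<|\theta_j^0|/2)$. For large $C$, Lemma 2(c) gives
$$W\le e^{\Psi}\prod_{j\in\mathcal A}(1+\omega_j),\qquad\Psi=\sum_{j\in\mathcal A}\kappa_j\frac{(X^+r)_j}{\theta_j^0}-\sum_{j\in\mathcal A}\kappa_j\frac{(X^+\varepsilon)_j}{\theta_j^0}+C\sum_{j\in\mathcal A}x_j^2 .$$

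We show that each of the three terms $\Psi_i$ satisfies $E_Qe^{k|\Psi_i|}\to1$ for every fixed $k$. The first has proxy $C\eta$ given $(t,\lambda)$, and the third is handled by (4).

For the second, order $\mathcal A$ by decreasing $|\theta_j^0|$. The $\kappa_j$ are then nonincreasing for every $t$, and summation by parts gives
$$|\Psi_2|\le\bar\kappa\max_i\Big|\sum_{j\le i}(X^+\varepsilon)_j/\theta_j^0\Big|.$$
The summands are jointly normal with covariance at most $C\,\mathrm{diag}\{(\theta_j^0)^{-2}\}$. Anderson's inequality reduces the problem to independent summands, and Lévy's maximal inequality gives $Q(|\Psi_2|>z)\le4e^{-cz^2/\eta}$.

It follows that $\|e^\Psi\|_k\to1$ for every $k$, where norms are taken under $Q$. By the two-sided expansion in Lemma 2(c), also $W\to1$ in $Q$-probability.

For $S\subset\mathcal A$, the conditional density of $u_S$ in (8) is at most $C^{|S|}$. Lemma 2(c) thus gives
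$$\Big\|\prod_{j\in S}\omega_j\Big\|_\gamma\le\prod_{j\in S}C\{|\theta_j^0|(1+1/t_{\min})\}^C,\tag{12}$$
where $t_{\min}$ is the lower bound on $t$. The product on the left vanishes unless $|u_j|>|\theta_j^0|/2$ for all $j\in S$. By (4), that event has probability at most $\prod_{j\in S}C\exp\{-c(\theta_j^0)^2\}$.

Expand $\prod_j(1+\omega_j)$ and apply Hölder's inequality with $1/\gamma+2/k=1$. This gives
$$E_QW\le\|e^\Psi\|_k\prod_{j\in\mathcal A}\big[1+C(n|\theta_j^0|)^C\exp\{-c(\theta_j^0)^2\}\big],$$
and the right side tends to one by (A3). Hence $E_Q|W-1|=E_Q(W-1)+2E_Q(1-W)_+\to0$. By (7) and the transfer principle, the arcsine bound holds in both theorems.

*Step 3: the zero coefficients.* Under (A2), the eigenvalues of $\tilde X^T\tilde X$ lie in $[\Lambda_{\min}^2,\Lambda]$. Hence $\|a\|^2\le C(\|\tilde X^Te\|^2+\|e-\tilde Xa\|^2)$. As $\bar w\le1$, (11) is at least $a^T(c\bar wI+D^{-1})a$. Since $V$ is even, the Brascamp–Lieb inequality, applied given $(t,\lambda)$, yields for $T\ge4$
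$$E_Q(v^T\theta_{\mathcal N})^2\le C\sum_jv_j^2\,E_Q\min(\lambda_j,1/\bar w)\le C\sum_jv_j^2\,E_Q\Big\{T\min(\lambda_j,1)+\frac{1(\lambda_j>T)}{\bar w}\Big\}.$$

Let $Q'$ be defined like $Q$, with the hyperprior reweighted by $w(t)$. Then $dQ'/dQ=w(t)/\bar w$, and Lemma 3 applies to $Q'$ as well. By Lemmas 3(b) and 2(b),
$$E_Q\frac{1(\lambda_j>T)}{\bar w}=E_{Q'}\frac{1(\lambda_j>T)}{w(t)}\le\epsilon(T)+\frac{Q'(t>1)}{w(1)}.$$
Therefore
$$E_Q(v^T\theta_{\mathcal N})^2\le C\|v\|^2\{T\,E_Qw(t)+\epsilon(T)+Q'(t>1)\}.$$
If $t\to0$ in probability under both $Q$ and $Q'$, letting $n\to\infty$ and then $T\to\infty$ proves (9). This gives sufficiency in Theorem 3.

*Step 4: the scale in Theorem 4.* Fix $t_1>0$ and put $p'=p-q$. Let $L_t$ be $e^{F(\tilde\varepsilon)}$ computed with the scale fixed at $t$. It is even and convex in $\tilde\varepsilon$, so $L_t\ge M_t(0,\Lambda)^{p'}$.

Fix $0<b<\Lambda_{\min}^2w(t_1)$. Let $\tilde P$ project onto the range of $\tilde X$, and let $\mathcal T=\{\|\tilde P\varepsilon\|^2\le(1+b)p'\}$, so that $\mathrm{pr}(\mathcal T)\to1$. The quantity $E(L_t1_{\mathcal T})$ is the probability that $\|\tilde P\varepsilon+\tilde X\theta_{\mathcal N}\|^2\le(1+b)p'$ when $\theta_{\mathcal N}$ is drawn from the prior at scale $t$. For any $z>0$, Chernoff's bound gives
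$$E(L_t1_{\mathcal T})\le\varphi(t)^{p'},\qquad\varphi(t)=e^{z(1+b)/2}\int(1+z+z\Lambda_{\min}^2\lambda)^{-1/2}H_t(d\lambda).$$

Replacing $\lambda$ by $\min(\lambda,1)$ and differentiating at $z=0$ shows that $\varphi(t_1)<1$ for a small fixed $z$. The function $\varphi$ is nonincreasing, and
$$\varphi(t)\le C\int e^{-c\theta^2}g_t(\theta)\,d\theta\le Ct^{1/\gamma-1}$$
because $g\in L^\gamma$. Hence there is $c_1>0$ with $\varphi(t)\le e^{-2c_1}(t/t_1)^{-c_1}$ for $t\ge t_1$.

Choose $t_0<t_1$ with $M_{t_0}(0,\Lambda)\ge e^{-c_1}$. The hyperprior density is nonincreasing on $[t_0/2,\infty)$, and $\partial\log g_t(\theta)/\partial\log t\le\bar\kappa$. So the density of $\Gamma^*$ at $t\ge t_1$ is at most $(2t/t_0)^{\bar\kappa q}$ times its value at any point of $[t_0/2,t_0]$. Thus
$$Q(\mathcal T,\ t>t_1)\le\frac2{t_0}e^{-c_1p'}\int_{t_1}^\infty(2t/t_0)^{\bar\kappa q}(t/t_1)^{-c_1p'}dt\to0,$$
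because $q/p'\to0$ and $p'\to\infty$. For $Q'$ the bound gains only the factor $1/w(t_0/2)$. Step 3 now completes the proof of Theorem 4.

*Step 5: necessity in Theorem 3.* Suppose that $t$ stays bounded away from zero along a subsequence. By Step 2 we may work with the reference posterior. Given $(y,\lambda)$, the variable $v^T\theta_{\mathcal N}$ is normal with variance
$$J=v^T(\tilde X^T\tilde X+D^{-1})^{-1}v\le C\|v\|^2.$$
By Lemma 3(c), $J\ge c\|v\|^2$ with posterior probability at least $c$, for every $y$. This contradicts (3).

If $\|X_{\mathcal A}^TX_{\mathcal N}\|\ge c$, choose a unit vector $h$ in the range of $X_{\mathcal A}$ with $\|X_{\mathcal N}^Th\|\ge c$. Take $v=X_{\mathcal N}^Th$ and $a=X_{\mathcal A}^Th$. Given $(y,\lambda)$, the contrast $a^T\theta_{\mathcal A}$ is normal with variance $1+J$, whereas the oracle variance is one. The posterior mass of any interval of length two therefore falls short of $2\Phi(1)-1$ by a fixed amount, where $\Phi$ is the standard normal distribution function. This contradicts (2). ∎

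**Proof of Theorem 5.** By Lemma 2(a) we may take $m=pw(t)$. Then $t\to0$ and $\mu=m/n\to0$. Choose an integer sequence $b$ and a sequence $R'$ with
$$m+q\log p=o(b),\quad b\log p=o(R'),\quad R'=o(n),\quad R'=o\{\min_{j\in\mathcal A}(\theta_j^0)^2\},$$
and with $\eta R'\to0$ in the case $\eta R\to0$. For large $n$, $m\le s$ and $q+b\le s$.

Let $\mathcal E=\{\sum_{\mathcal N}\min(\lambda_j,1)\le b\}$. Lemma 3(b) and Chernoff's bound give $Q(\mathcal E^c)\le e^{2m-b}$. Put $B=\{j\in\mathcal N:\lambda_j>1\}$ and $B'=\mathcal N\setminus B$. On $\mathcal E$, (A4) and (10) give
$$|B|\le b,\qquad\|X_{B'}D_{B'}^{1/2}\|^2\le2\Lambda,\qquad\|\tilde X_Ba_B\|\ge\Lambda_{\min}\|a_B\|.\tag{13}$$
Since $\|a_{B'}\|^2\le a^TD^{-1}a$, these imply $\|a\|^2\le C(\|\tilde Xa\|^2+a^TD^{-1}a)$ for all $a$.

We first prove (9). By (A4), $\tilde X\tilde X^T=(I-P)XX^T(I-P)\succeq c(p/n)(I-P)$. On $\mathcal E$, therefore, (11) is at least
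$$c\mu\|e\|^2+\|e-\tilde Xa\|^2+a^TD^{-1}a\ \ge\ c\mu\|\tilde Xa\|^2+a^TD^{-1}a\ \ge\ c\,a^T(\mu I+D^{-1})a .$$
By Prékopa's theorem, the law of $\theta_{\mathcal N}$ given $\lambda\in\mathcal E$ is an even log-concave reweighting of $N\{0,C(\mu I+D^{-1})^{-1}\}$. Hence $v^T\theta_{\mathcal N}$ has conditional proxy
$$U(v)=C\sum_jv_j^2\min(\lambda_j,1/\mu).$$
For $\|v\|^2\le\|X\|^2\le Cp/n$, Lemmas 3(b) and 2(b) give
$$E_QU(v)\le C(p/n)w(t)\{T+\epsilon(T)/\mu\}=C\{T\mu+\epsilon(T)\}.$$
Letting $n\to\infty$ and then $T\to\infty$ proves (9).

It remains to show that $E_Q|W-1|\to0$. Let $P_B$ project onto the range of $X_{\mathcal A\cup B}$. On $\mathcal E$,
$$\Lambda_{\min}\|u\|\le\|X_{\mathcal A}u+X_B\theta_B\|\le\|P_B\varepsilon\|+\|P_Br\|+\|P_BX_{B'}\theta_{B'}\|.$$
Given $\lambda$, the last two terms are norms of vectors of dimension at most $q+b$ with proxy $CI$, by Lemma 3(a) and (13). For the first term, take a union bound over the at most $(p+1)^b$ possible sets $B$. By (4),
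$$Q(\mathcal E,\ \|u\|^2>R')\le\exp(Cb\log p-cR').$$
Thus $\mathcal G=\mathcal E\cap\{\|u\|^2\le R'\}$ satisfies $Q(\mathcal G^c)\le e^{-b/2}$ for large $n$. Since $W\le\prod_j(2^{\bar\kappa}+\omega_j)$, the argument for (12) gives $\|W\|_\gamma\le e^{Cq\log p}$. Hölder's inequality then shows that $E_Q(|W-1|1_{\mathcal G^c})\to0$.

On $\mathcal G$ we have $\sum_j(u_j/\theta_j^0)^2\to0$ uniformly. Lemma 2(c) gives $\log W=a^Tu+o(1)$ for a deterministic $a$ with $\|a\|^2\le C\eta$. If $\eta R'\to0$, then $a^Tu=o(1)$ on $\mathcal G$ and the proof is complete.

Suppose instead that $n\eta=O(m)$. Put $h=(X_{\mathcal A}^+)^Ta$ and $v=X_{\mathcal N}^Th$, so that $\|h\|^2\le C\eta\to0$. By (8), $a^Tu=\zeta-v^T\theta_{\mathcal N}$, where $\zeta\sim N(0,2\|h\|^2)$ is independent of $(\lambda,\theta_{\mathcal N})$. Hence $a^Tu\to0$ in $Q$-probability by (9). On $\mathcal E$, (A4) and (13) give
$$U(v)\le C\big(\|D_{B'}^{1/2}X_{B'}^Th\|^2+\|X_B^Th\|^2/\mu\big)\le C\eta/\mu=O(1).$$
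So $e^{a^Tu}1_{\mathcal E}$ is bounded in $L^2(Q)$, and uniform integrability gives $E_Q(|W-1|1_{\mathcal G})\to0$. ∎

**Proof of Proposition 1.** In the rescaled notation, $t\to0$ and $\theta_1^0=\sqrt n\ge1$. Let $\hat\theta_1\sim N(\theta_1^0,1)$ be the least squares estimator. Conditionally on $\theta_1>0$, the posterior is a truncated $N(\hat\theta_1-1/t,1)$ law. Put $z=\theta_1^0-\hat\theta_1+1/t$, which tends to infinity in probability. Then
$$\Pi(\theta_1\ge\theta_1^0\mid y)\le\frac{1-\Phi(z)}{1-\Phi(z-1)}\to0$$
in probability, so the interval lies below $\theta_1^0$ with probability tending to one. ∎
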